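# Polynomial separation of two convex polyhedral sets with parameters in k independent columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two parametric polyhedra may be separable for all values of the parameters although no fixed hyperplane separates them. We ask whether one polynomial formula can supply the hyperplane. Let $k$ columns of the constraint matrices, and the right-hand side, range independently over convex sets, and let the polyhedra always be full-dimensional and separable. We show that degree $2^k$ suffices on the relative interior of the parameter domain. It suffices on the whole domain if the domain is compact and the polyhedra are bounded and disjoint. The bound is sharp for every $k\ge1$. Degree exponential in $k$ can be necessary already for $O(k^2)$ inequalities, with very large coefficients and $4k$ interval entries. If two columns share a parameter, no bound in terms of $k$ exists.

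**Keywords:** *separating hyperplane, parameters, convex polyhedra, decision rule, interval data.*

## 1 Introduction

We use the notion of separability from [7].

**Definition 1.** Convex sets $X,Y\subset\mathbb R^n$ are *strongly separable* if both have dimension $n$ and they lie in opposite closed half-spaces of some hyperplane.

For convex sets of dimension $n$, this means that the interiors are disjoint. The sets may touch.

Fix $A\in\mathbb R^{m\times(n-k)}$ and $C\in\mathbb R^{l\times(n-k)}$. We study the sets

$$M_1(z)\equiv\Big\{(x,y)\in\mathbb R^{n-k}\times\mathbb R^k \;\Big|\; Ax+\sum_{j=1}^k\delta_jy_j\le b\Big\},\tag{1}$$

$$M_2(z)\equiv\Big\{(x,y)\in\mathbb R^{n-k}\times\mathbb R^k \;\Big|\; Cx+\sum_{j=1}^k\mu_jy_j\le d\Big\}.\tag{2}$$

The parameter $z=(z_0,\dots,z_k)$ consists of the right-hand side $z_0=(b,d)$ and the columns $z_j=(\delta_j,\mu_j)$, all in $\mathbb R^{m+l}$. As in [7], we exclude inequalities that read $0\le0$. The *solution set* consists of the remaining $z$ for which $M_1(z)$, $M_2(z)$ are strongly separable. Equivalently, each of the systems (1), (2) has a strict solution, and they have no common strict solution.

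For $k=1$ and a fixed right-hand side, Hladík [7] described the solution set and divided it into stability sets. On each of these, the separating hyperplanes come from one family of bases. Stability sets are numerous: one planar example in [7] has eight inequalities and 968 of them. He also considered a *permanent separating hyperplane*, which serves a whole convex set of parameters, and showed that it need not exist. Parameters in one row are treated in [8]. We ask for something between a fixed hyperplane and a case distinction over stability sets.

**Definition 2.** Let $Z$ be a convex subset of the solution set. Let $(r,s):Z\to\mathbb R^n\times\mathbb R$ be a polynomial map such that

$$r(z)^Tp\le s(z)\le r(z)^Tp'\qquad\forall z\in Z,\ p\in M_1(z),\ p'\in M_2(z).\tag{3}$$

It is a *weak rule* if $r$ is not identically zero on $Z$, and a *separating rule* if $r(z)\neq0$ for all $z\in Z$. Its *degree* is the largest total degree of its components.

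A permanent separating hyperplane is a separating rule of degree zero. A rational formula becomes polynomial when its denominator is cleared, so our lower bounds also apply to its numerators.

Suppose that $Z=Z_0\times\dots\times Z_k$ with convex factors. We prove that there is a weak rule of degree at most $2^k$ which is a separating rule on the relative interior of $Z$ (Theorem 2). If $Z$ is compact and the polyhedra are bounded and disjoint, the boundary can be included (Theorem 3). The bound does not depend on $n$, $m$, $l$, the shape of the factors, or the distance between the polyhedra. It is attained (Theorem 4). Degree at least $(2^k-1)/(2k)$ can be necessary with only $8k^2+1$ inequalities (Theorem 5).

The closest existence result known to us is that of Bliman [4]. A strict linear matrix inequality that depends continuously on a parameter in a compact set, and is always solvable, has a polynomial solution. This approximation argument needs a positive margin and gives no degree bound. In adjustable robust optimization [2], exact decision rules of a prescribed form are known for fixed recourse [10, 14] and for certain inequalities with constraint-wise uncertainty [11]. The multipliers of a separating hyperplane, however, must satisfy equations with uncertain coefficients. For such interval equations, Rohn [12] reduced solvability for all data to $2^k$ extremal systems. A related criterion characterizes sign-central matrices [1]. Lemma 1 below is a version of this idea for convex sets. These criteria concern solvability; we have not found the degree bounds in the literature.

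We write $\mathbf 1$ for the vector of ones and $\operatorname{ri}Z$ for the relative interior of $Z$. An *open box* is a product of open intervals, not necessarily bounded.

## 2 Some known results

We need the theorems of Farkas and Carver (see [13, Chapter 7]).

**Theorem 1.** *Let $G$ be a matrix, and let $r$, $h$ be vectors of suitable sizes.*

*(i) We have $r^Tp\le0$ for all solutions of $Gp\le0$ if and only if $r=G^Tu$ for some $u\ge0$.*

*(ii) The system $Gp<h$ has no solution if and only if some $w\ge0$, $w\ne0$, satisfies $G^Tw=0$ and $h^Tw\le0$.*

Let us introduce the polytope

$$\mathcal Q\equiv\{w=(u,v)\in\mathbb R^{m+l}\mid A^Tu+C^Tv=0,\ \mathbf 1^Tw=1,\ w\ge0\}.\tag{4}$$

By Theorem 1(ii), for every $z$ in the solution set there is a solution of

$$w\in\mathcal Q,\qquad z_0^Tw\le0,\qquad z_j^Tw=0\quad(j=1,\dots,k).\tag{5}$$

This is the criterion of [7, Theorem 3] in our notation.

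## 3 Existence of a separating rule

Throughout this section, $Z=Z_0\times\dots\times Z_k$ with nonempty convex factors. In the two lemmas and Assertion 1, $\mathcal Q$ may be any compact convex set.

**Lemma 1.** *Suppose that (5) is solvable for every $z\in Z$. Then for each $\sigma\in\{\pm1\}^k$ there is $w^\sigma\in\mathcal Q$ such that*

$$z_0^Tw^\sigma\le0,\qquad \sigma_jz_j^Tw^\sigma\ge0\quad(j=1,\dots,k)\qquad\forall z\in Z.\tag{6}$$

*Proof.* Let $K$ be the convex cone generated by $Z_0,-\sigma_1Z_1,\dots,-\sigma_kZ_k$. The factors are convex and independent. Hence each $c\in K$ equals $t_0z_0-\sum_{j\ge1}t_j\sigma_jz_j$ for a single $z\in Z$ and some $t\ge0$. A solution of (5) for this $z$ shows that $\min_{w\in\mathcal Q}c^Tw\le0$. By continuity, the same holds for all $c\in\overline K$.

Suppose that $\mathcal Q$ misses the polar cone $K^\circ=\{w\mid c^Tw\le0\ \forall c\in K\}$. Strict separation then gives $c\in K^{\circ\circ}=\overline K$ with $\min_{w\in\mathcal Q}c^Tw>0$, a contradiction. Any point of $\mathcal Q\cap K^\circ$ satisfies (6). □

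We now combine these vectors by Fourier–Motzkin elimination. Their signs are the same throughout $Z$, so no case distinction on $z$ arises.

**Lemma 2.** *Let the vectors $w^\sigma$ satisfy (6). There are polynomials $\lambda_\sigma$ in $z_1,\dots,z_k$, of degree at most $2^k-1$ and nonnegative on $Z$, whose sum is positive on $\operatorname{ri}Z$ and for which*

$$w(z)\equiv\sum_\sigma\lambda_\sigma(z)\,w^\sigma\tag{7}$$

*satisfies $z_j^Tw(z)=0$ for all $z\in Z$ and $j=1,\dots,k$.*

*Proof.* Call a polynomial *definite* if it is nonnegative on $Z$ and is either identically zero on $Z$ or positive on $\operatorname{ri}Z$. A linear function that is nonnegative on $Z$ is definite. So are sums and products of definite polynomials.

For $j=0,\dots,k$ and $\tau\in\{\pm1\}^{k-j}$ we construct a combination $w_j^\tau$ of the vectors $w^{(\rho,\tau)}$, $\rho\in\{\pm1\}^j$, with two properties:

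- Its coefficients are definite polynomials in $z_1,\dots,z_j$ of degree at most $2^j-1$, not all identically zero on $Z$.
- We have $z_i^Tw_j^\tau=0$ on $Z$ for $1\le i\le j$.

Put $w_0^\tau=w^\tau$. For $j\ge1$ write

$$w^\pm=w_{j-1}^{(\pm1,\tau)},\qquad \alpha^+=z_j^Tw^+,\qquad \alpha^-=-z_j^Tw^-.$$

By (6), both $\alpha^+$ and $\alpha^-$ are definite. Their degrees are at most $2^{j-1}$. If $\alpha^+$ vanishes identically on $Z$, put $w_j^\tau=w^+$. Otherwise put

$$w_j^\tau=\alpha^-w^++\alpha^+w^-.$$

In both cases $z_j^Tw_j^\tau=0$, and the earlier equations are preserved. The coefficients are definite, not all zero, and of degree at most $2^{j-1}+2^{j-1}-1$. The case $j=k$ is the lemma. □

Dividing (7) by the sum of its coefficients gives an exact decision rule for uncertain equations.

**Assertion 1.** *If (5) is solvable for every $z\in Z$, then on $\operatorname{ri}Z$ it has a rational solution whose numerators and positive common denominator have degree at most $2^k-1$.*

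From now on, $\mathcal Q$ is the polytope (4).

**Theorem 2.** *If $Z=Z_0\times\dots\times Z_k$ has convex factors and lies in the solution set, then there is a weak rule on $Z$ of degree at most $2^k$ with $r(z)\ne0$ for all $z\in\operatorname{ri}Z$.*

*Proof.* Take $w(z)=(u,v)$ from (7), and put

$$r(z)=(A^Tu,\ \delta_1^Tu,\dots,\delta_k^Tu),\qquad s(z)=\tfrac12(b^Tu-d^Tv).\tag{8}$$

The degree is at most $2^k$. By (4) and Lemma 2, we also have $r(z)=-(C^Tv,\mu_1^Tv,\dots,\mu_k^Tv)$. Moreover $u,v\ge0$, and $b^Tu+d^Tv\le0$ by (6). Hence for $p\in M_1(z)$ and $p'\in M_2(z)$,

$$r(z)^Tp\le b^Tu\le s(z)\le-d^Tv\le r(z)^Tp'.\tag{9}$$

Let $z\in\operatorname{ri}Z$, so that $(u,v)\neq0$. Choose strict solutions $p$ and $p'$. Then the first or the last inequality of (9) is strict, and therefore $r(z)\ne0$. □

**Theorem 3.** *In Theorem 2, suppose in addition that $Z$ is compact and that $M_1(z)$, $M_2(z)$ are bounded and disjoint for all $z\in Z$. Then there is a separating rule on all of $Z$, of degree at most $2^k$, for which both inequalities in (3) are strict.*

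*Proof.* Strict solvability of (1) and (2) persists under small changes of $z$. So does disjointness. Indeed, let $z^\nu\to z\in Z$ and $p^\nu\in M_1(z^\nu)\cap M_2(z^\nu)$. A bounded subsequence of $p^\nu$ would give a common point of $M_1(z)$ and $M_2(z)$. An unbounded one would give a nonzero recession direction of $M_1(z)$.

By compactness, for small $\varepsilon>0$ the product $Z'$ of the open $\varepsilon$-neighbourhoods of the factors lies in the solution set. Apply Theorem 2 to $Z'$. The vector $w(z)$ is nonzero and does not depend on $z_0$, and $z_0^Tw(z)\le0$ holds on an open set of $z_0$. Thus $z_0^Tw(z)<0$, and the two middle inequalities of (9) are strict. □

## 4 Special cases

### 4.1 One column

For $k=1$, Lemma 1 provides two vectors $w^+,w^-$. Unless $z_1^Tw^+$ vanishes identically, the multipliers are

$$w(z)=(z_1^Tw^+)\,w^--(z_1^Tw^-)\,w^+ .$$

Thus, in the setting of [7], a quadratic formula separates the polyhedra on the relative interior of any convex subset of the solution set, however many stability sets it meets. If $Z_0$ and $Z_1$ are polytopes given by their vertices, then $w^+$ and $w^-$ are found by two linear programs.

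**Example 1.** In [7, Example 1], the two sets are described by

$$-3x+(1+t)y\le0,\qquad 3x+(1-t)y\le12,\qquad -3x+(2+2t)y\le15$$

and

$$x+3y\le14,\qquad -x-2y\le-12,$$

where $0\le t\le6$. They have no permanent separating hyperplane. Up to scaling, we may take $w^+=(0,1,0,12,15)$ and $w^-=(0,1,0,0,3)$. Then $z_1^Tw^+=7-t$ and $z_1^Tw^-=-5-t$. Formula (8) gives the separating line $3x+(1-t)y=19-t$.

### 4.2 The boundary of the parameter domain

The relative interior cannot be omitted from Theorem 2.

**Example 2.** In $\mathbb R^3$, let $M_1$ be given by $x_1+t_1y\le0$, $x_2-t_2y\le0$, and let $M_2$ be given by $x_1,x_2\ge0$. They are strongly separable for all $t\in[0,1]^2$. For $t\ne0$, Theorem 1(i) shows that the only separating hyperplane is $t_2x_1+t_1x_2=0$. It has no limit as $t\to0$.

### 4.3 Columns with a common parameter

The independence of the factors cannot be omitted either.

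**Example 3.** In $\mathbb R^4$, let $M_2$ be given by $x_1,x_2\ge0$. For $t\in(-1,1)$, let $M_1(t)$ be given by

$$x_1\le t(y_1-y_2),\qquad x_2\le t(y_1+y_2),\qquad -y_2\le y_1\le y_2 .$$

The hyperplane $x_1=0$ separates the sets for $t\ge0$, and $x_2=0$ does so for $t\le0$.

In (3) we must have $s=0$ and $r=(r_1,r_2,0,0)$ with $r_1,r_2\ge0$. For $t>0$, the point $(0,2t,1,1)\in M_1(t)$ forces $r_2=0$. For $t<0$, the point $(-2t,0,-1,1)\in M_1(t)$ forces $r_1=0$. Hence no weak rule of any degree exists.

Setting $y_2=1$ gives the same conclusion when one column shares a parameter with the right-hand side.

## 5 Lower bounds

### 5.1 The degree $2^k$ is necessary

**Theorem 4.** *For every $k\ge1$ there is a family (1), (2) with $n=k+2$, $m=2^k$ and $l=2$ which is strongly separable on an open box of parameters and on which every weak rule has degree at least $2^k$.*

*Proof.* The parameters are vectors $a_\sigma\in\mathbb R^k$, $\sigma\in\{\pm1\}^k$, where $a_\sigma$ ranges over the open orthant with signs $\sigma$. Put

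$$M_1=\{(x_1,x_2,y)\mid x_1+a_\sigma^Ty\le0\ \ \forall\sigma\ne\mathbf 1,\quad x_2\le0\},$$

$$M_2=\{(x_1,x_2,y)\mid -x_1\le0,\quad -x_2+a_{\mathbf 1}^Ty\le0\}.$$

The points $(-1,-1,0)$ and $(1,1,0)$ are strict solutions of the respective systems. A common strict solution would satisfy $a_\sigma^Ty<0$ for all $\sigma$. This fails when $\sigma_jy_j\ge0$ for all $j$. So the sets are always strongly separable.

Let $(r,s)$ be a weak rule. Both sets contain the origin, so $s=0$. Theorem 1(i), applied to $M_2$, gives

$$r=(r_1,\ r_2,\ -r_2a_{\mathbf 1}),\qquad r_1,r_2\ge0.$$

Applied to $M_1$, it gives for each value of the parameters numbers $\lambda_\sigma\ge0$ with

$$\sum_{\sigma}\lambda_\sigma a_\sigma=0,\qquad \lambda_{\mathbf 1}=r_2,\qquad \sum_{\sigma\ne\mathbf 1}\lambda_\sigma=r_1 .\tag{10}$$

We do not assume that these numbers depend polynomially on the parameters.

Fix $\sigma$. Let $O_\sigma$ be the set of admissible tuples $(a_\tau)_{\tau\ne\sigma}$ such that $\sigma^Ta_\tau<0$ for all $\tau\ne\sigma$. It is open. It is nonempty, since we may make $a_\tau$ large in a coordinate where $\tau$ and $\sigma$ differ. On $O_\sigma$, multiplying the first equation of (10) by $\sigma^T$ yields

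$$\sum_{\tau\ne\sigma}\lambda_\tau\,|\sigma^Ta_\tau|=\lambda_\sigma\|a_\sigma\|_1 .\tag{11}$$

If $r_2$ were the zero polynomial, then (11) with $\sigma=\mathbf 1$ would give $r_1=0$ on an open set. Then $r$ would vanish identically. So $r_2$ is not the zero polynomial.

For $\sigma\ne\mathbf 1$, equation (11) gives

$$0\le r_2\,|\sigma^Ta_{\mathbf 1}|\le r_1\|a_\sigma\|_1 .$$

Let $a_\sigma\to0$ with the other parameters fixed in $O_\sigma$. We find that $r_2$ vanishes on a nonempty open subset of the subspace $\{a_\sigma=0\}$, and hence on the whole subspace. Thus every monomial of $r_2$ contains an entry of $a_\sigma$.

There are $2^k-1$ such vectors $\sigma$, and their groups of variables are disjoint. Therefore $\deg r_2\ge2^k-1$, and the components $-r_2a_{\mathbf 1}$ of $r$ have degree at least $2^k$. □

**Remark 1.** Assertion 1 is sharp as well. Take the system $\sum_\sigma w_\sigma a_\sigma=0$, with $w$ in the standard simplex. The numerators of a rational solution with a positive common denominator satisfy (10) for polynomials $r_1,r_2$ that are not both zero. Hence the numerator of $w_{\mathbf 1}$ has degree at least $2^k-1$.

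### 5.2 Few inequalities

The family in Theorem 4 has exponentially many inequalities. One might therefore hope for a degree bound polynomial in $m+l$. We show that there is none.

Put $\beta=100$. A *trinomial* is a function $\xi\mapsto\alpha_-\beta^{-\xi}+\alpha_0+\alpha_+\beta^{\xi}$ with real coefficients. The next lemma applies the folding argument of [3, 9], in the form used in [5], to a hyperbola instead of a circle.

**Lemma 3.** *Let $X=\{c\pm h_1\pm\dots\pm h_\rho\}$, where $h_i>h_1+\dots+h_{i-1}$ for all $i$. There is a list of $2\rho+1$ nonnegative functions on $X$, including the constant $1$, such that every trinomial nonnegative on $X$ is a nonnegative combination of them on $X$.*

*Proof.* The case $\rho=0$ is clear. Translates of trinomials are trinomials, so let $\rho\ge1$ and $c=0$. The positive elements of $X$ form the set $X'=\{h_\rho\pm h_1\pm\dots\pm h_{\rho-1}\}$, and $X=X'\cup-X'$. Put

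$$g_\pm(\xi)=\max\{\pm(\beta^\xi-\beta^{-\xi}),0\}.$$

Let $f$ be a trinomial that is nonnegative on $X$, with odd part $\alpha(\beta^\xi-\beta^{-\xi})$. Then

$$f(\xi)=f(-|\xi|)+2\alpha\,g_+(\xi)\quad\text{if }\alpha\ge0,\qquad f(\xi)=f(|\xi|)+2|\alpha|\,g_-(\xi)\quad\text{if }\alpha<0.$$

Both $f(\xi)$ and $f(-\xi)$ are trinomials that are nonnegative on $X'$. By induction, we may take $g_+$, $g_-$ and the functions $\psi(|\xi|)$, where $\psi$ runs through the list for $X'$. □

**Theorem 5.** *For every $k\ge1$ there is a family (1), (2) with $m=8k^2-1$, $l=2$ and $n\le m+k+1$ which has the following properties. The set $M_2$ is fixed, and each column $\delta_j$ has four parametric entries. The sets are strongly separable on an open box of these $4k$ parameters. Every weak rule on this box has degree at least $(2^k-1)/(2k)$.*

*Proof.* We construct a curve of low degree in the box, along which one coefficient of the hyperplane must change sign $2^k-1$ times.

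*1. A cone of functions.* Let $\Xi$ be the set of numbers $\xi=\sum_{j=1}^k\xi_j3^{j-1}$ with digits $\xi_j\in\{0,1\}$. For $i\in\{0,1\}$, let $\Xi_{j,i}$ be the subset where $\xi_j=i$, and let $\chi_{j,i}$ be its indicator function. Lemma 3 applies to $\Xi_{j,i}$ with $\rho=k-1$. It gives a list $\Psi_{j,i}$ of $2k-1$ functions.

Call a pair $(j,q)$ *allowed* if $q=\pm j$ or $(j,q)=(1,0)$. Consider the functions

$$\chi_{j,i}\,\beta^{q\xi}\,\psi\qquad\big((j,q)\text{ allowed},\ i\in\{0,1\},\ \psi\in\Psi_{j,i}\big)$$

on $\Xi$. There are $2(2k+1)(2k-1)=8k^2-2$ of them. Scale them by a positive constant so that their sum is at most $1$, and append $1$ minus this sum.

We obtain nonnegative functions $\phi_1,\dots,\phi_m$ with sum $1$. Write $\phi(\xi)\in\mathbb R^m$ for the vector of their values, and $\mathcal K$ for the cone of their nonnegative combinations. By Lemma 3,

$$\chi_{j,i}\,\beta^{q\xi}f\in\mathcal K\quad\text{if $(j,q)$ is allowed and $f$ is a trinomial nonnegative on }\Xi_{j,i}.\tag{12}$$

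*2. The polyhedra.* As in Yannakakis' construction of extended formulations [15], we use the subspace $W$ spanned by the vectors $\phi(\xi)$. Let the columns of $E$ form a basis of $W^\perp$. Since $\chi_{1,0},\chi_{1,1}\in\mathcal K$, there is a vector $g$ with $g^T\phi(\xi)=(-1)^{\xi_1}$.

The parameters are $4k$ positive numbers $t_{j,i}^\pm$. The column $\delta_j$ has four nonzero entries, in the rows that belong to the functions $\chi_{j,i}\beta^{\pm j\xi}$. These entries are fixed multiples of the parameters, chosen so that

$$\delta_j^T\phi(\xi)=\sum_{i=0}^1(-1)^i\chi_{j,i}(\xi)\big(t_{j,i}^+\beta^{j\xi}+t_{j,i}^-\beta^{-j\xi}\big).\tag{13}$$

In the variables $(x_1,x_2,x',y)$, put

$$M_1(t)=\Big\{\mathbf 1x_1+gx_2+Ex'+\sum_j\delta_jy_j\le0\Big\},\qquad M_2=\{x_1\ge|x_2|\}.$$

Each system has a strict solution. Suppose that there is a common one. Choose $\xi$ with $\xi_j=0$ exactly when $y_j\ge0$. Multiplying the first system by $\phi(\xi)^T$ gives

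$$x_1+(-1)^{\xi_1}x_2+\sum_jy_j\,\delta_j^T\phi(\xi)<0 .$$

But $x_1\pm x_2>0$, and each term of the sum is nonnegative by (13). This contradiction shows that the sets are always strongly separable.

*3. The curve.* Let $(r,s)$ be a weak rule of degree $D$. Then $s=0$, and the form of $M_2$ gives $r=(r_1,r_2,0,0)$ with $r_1\ge|r_2|$. In particular, $r_1$ is not the zero polynomial. Put

$$\theta_j=\tfrac12\,3^{j-1},\qquad c_0=1,\qquad c_j=c_{j-1}\beta^{-\theta_j}\ \ (1\le j\le k),\qquad c_{k+1}=0.$$

For $\tau\in\mathbb R$ define

$$t_{j,i}^\pm(\tau)=\kappa_{j,i}^\pm\,c_j\,\beta^{\mp j\tau}.$$

Here the constants $\kappa_{j,i}^\pm\in(1,2)$ are chosen so that $r_1(t(\tau))>0$ for all $\tau\in\Xi$. This is possible because each of these finitely many values is a nonzero polynomial in $\kappa$. We claim that

$$(-1)^{\tau_1}\,r_2(t(\tau))>0\qquad\forall\tau\in\Xi.\tag{14}$$

*4. Proof of the claim.* Fix $\tau\in\Xi$ and evaluate everything at $t(\tau)$. By Theorem 1(i), there is $u\ge0$ with

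$$r_1=\mathbf 1^Tu,\qquad r_2=g^Tu,\qquad E^Tu=0,\qquad \delta_j^Tu=0\quad(j=1,\dots,k).$$

Since $u\in W$, we can write $u=\sum_{\xi\in\Xi}\pi_\xi\phi(\xi)$ with real, possibly negative, $\pi_\xi$. For a function $f$ on $\Xi$ put $L(f)=\sum_\xi\pi_\xi f(\xi)$. The values $L(\phi_1),\dots,L(\phi_m)$ are the entries of $u$, so $L\ge0$ on $\mathcal K$. Furthermore,

$$L(1)=r_1,\qquad L\big((-1)^{\xi_1}\big)=r_2,\qquad L(\delta_j^T\phi)=0.$$

Let us write

$$\eta=\xi-\tau,\qquad \chi_j=\chi_{j,\tau_j},\qquad\bar\chi_j=1-\chi_j,$$

$$G_j=c_j(\beta^{j\eta}+\beta^{-j\eta}),\qquad\gamma_j=L(G_j)\qquad(0\le j\le k+1).$$

Thus $\gamma_0=2r_1$ and $\gamma_{k+1}=0$.

Let $1\le j\le k$. By (12), the four numbers $L(\chi_{j,i}\beta^{\pm j\eta})$ are nonnegative. The equation $L(\delta_j^T\phi)=0$, with (13) and $1<\kappa_{j,i}^\pm<2$, therefore gives $L(\bar\chi_jG_j)\le2L(\chi_jG_j)$. Hence

$$0\le\gamma_j\le3L(\chi_jG_j).\tag{15}$$

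Next put $H_j(\eta)=\beta^{\theta_j-\eta}+\beta^{\eta-\theta_{j+1}}$, omitting the second term for $j=k$. Then

$$G_{j-1}+G_{j+1}-10\chi_jG_j=\sum_\pm c_j\beta^{\pm j\eta}\Big(\bar\chi_j\,H_j(\pm\eta)+\chi_j\big(H_j(\pm\eta)-10\big)\Big).\tag{16}$$

If $h$ is the highest position at which the digits of $\xi$ and $\tau$ differ, then

$$\theta_h+\tfrac12\le|\eta|\le\theta_{h+1}-\tfrac12 .$$

When $\chi_j(\xi)=1$, either $\xi=\tau$ or $h\ne j$. So either $|\eta|\le\theta_j-\frac12$, or $j<k$ and $|\eta|\ge\theta_{j+1}+\frac12$. In both cases $H_j(\pm\eta)\ge\beta^{1/2}=10$.

The functions $H_j(\pm\eta)$ are positive trinomials in $\xi$. By (12), the function (16) therefore belongs to $\mathcal K$. Applying $L$ and using (15), we get

$$\gamma_j\le\tfrac3{10}(\gamma_{j-1}+\gamma_{j+1})\qquad(j=1,\dots,k).$$

Put $S=\gamma_1+\dots+\gamma_k$. Summation gives $S\le\frac3{10}(2r_1+2S)$, and so $\gamma_1\le S\le\frac32r_1$.

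Finally, $\bar\chi_1(\xi)=1$ implies $|\eta|\ge1$, and hence $G_1\ge10$. Using (12) with $(j,q)=(1,0)$, we find

$$G_1-10\bar\chi_1=\chi_1G_1+\bar\chi_1(G_1-10)\in\mathcal K .$$

Thus $L(\bar\chi_1)\le\gamma_1/10\le\frac3{20}r_1$. It follows that

$$(-1)^{\tau_1}r_2=r_1-2L(\bar\chi_1)\ge\tfrac7{10}r_1>0,$$

which is (14).

*5. Counting zeros.* As $\tau$ runs through $\Xi$ in increasing order, its lowest digit $\tau_1$ alternates. By (14), the function $r_2(t(\tau))$ has at least $2^k-1$ real zeros and is not identically zero. It is a Laurent polynomial in $\beta^\tau$ with exponents between $-kD$ and $kD$, so it has at most $2kD$ real zeros. Hence $2kD\ge2^k-1$. □

**Remark 2.** The coefficients of this family have exponentially many digits. Theorem 5 excludes a bound polynomial in the number of inequalities, but not one polynomial in the encoding length.

### 5.3 Disjoint polytopes

The sets in Example 3 and in Theorems 4 and 5 are unbounded and touch. The lower bounds do not depend on this.

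**Assertion 2.** *Let the data of (1), (2) depend affinely on $t$ in an open box $T$ and always lie in the solution set. Suppose that there is no weak rule on $T$ of degree at most $D$. For $\varepsilon>0$, decrease all right-hand sides by $\varepsilon$ and bound all variables by $1/\varepsilon$ in absolute value. For some $\varepsilon$ and some compact box $T'\subset T$, the resulting polytopes are full-dimensional and disjoint for all $t\in T'$, and they have no weak rule on $T'$ of degree at most $D$.*

*Proof.* Let $T^\nu$ be increasing compact boxes with nonempty interiors and union $T$. By compactness, we can choose $\varepsilon_\nu\le1/\nu$ so that both modified systems have strict solutions throughout $T^\nu$. The polytopes lie in the interiors of the original sets, and so they are disjoint.

Suppose that each modified family has a weak rule of degree at most $D$. Normalize its coefficient vector to length one and pass to a convergent subsequence. The limit $(r,s)$ is a nonzero polynomial map of degree at most $D$.

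Every $t\in T$ lies in $T^\nu$ for large $\nu$, and every strict solution of an original system at $t$ satisfies the modified system for large $\nu$. So (3) holds for strict solutions, and by continuity for all solutions. If $r$ vanished identically, (3) would force $s$ to vanish too. Hence $(r,s)$ is a weak rule on $T$, a contradiction. □

With Theorem 4, this shows that the degree in Theorem 3 is optimal, even for closed interval data. With Theorem 5, it gives disjoint polytopes with $O(k^2)$ inequalities that need degree at least $(2^k-1)/(2k)$. With Example 3, it shows that two columns with a common parameter can force an arbitrarily high degree for disjoint polytopes in $\mathbb R^4$ with a bounded number of inequalities.

## 6 Conclusion

When $k\ge1$ columns and the right-hand side vary independently over convex sets inside the solution set, the worst-case degree of a separating rule is exactly $2^k$. This holds on relatively open domains, and on compact domains for disjoint polytopes. For the single column studied in [7], a quadratic formula therefore replaces the missing permanent separating hyperplane. Exponential degree can be necessary with quadratically many inequalities, and dependence between two columns destroys every bound in terms of $k$.

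We do not know whether the degree is bounded by a polynomial in the encoding length for closed interval data and disjoint polytopes. For the computational complexity of linear programs with a scalar parameter shared by several matrix entries, see [6].
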